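\documentclass[11pt,oneside]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\td}{t^\dagger}
\newcommand{\nd}{n^\dagger}
\newcommand{\Db}{\bar\Delta}
\newcommand{\one}{\mathbf 1}

\title{The Value of Partial Follow-Up:\\
Minimax Regret for Survival Bandits with Long Endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

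\begin{abstract}
A survival bandit enrolls one patient per round on one of $K$ arms, and values an arm by its survival probability at a target age $\td$. When $\td$ is comparable to the trial length $T$, allocation must rely on patients who have not yet reached the endpoint. We determine what this partial follow-up is worth. For every convex model of survival laws, under unknown censoring and reporting delays, the minimax regret lies between universal multiples of $\Phi(T)$ and $\Phi(T)\ln K$. Here $\Phi(T)=\max_{s\le T}s\,\omega_s$, and $\omega_s$ is a modulus of continuity that measures how well the endpoint can be estimated at calendar time $s$. The factor $\ln K$ cannot be improved. For fixed $K$, sublinear regret is possible exactly when $\td=o(T)$ if survival is unrestricted, and exactly when $\td=o(T\ln T)$ for arbitrary mixtures of exponentials. For the unrestricted model we find the minimax regret up to universal constants in all parameters. It contains the iterated logarithm of $K$. In particular, the minimax regret of the classical stochastic bandit with fixed delay $d$ is not of order $\sqrt{KT}+d$.
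\end{abstract}

\section{Introduction}\label{sec:intro}

Adaptive allocation aims to move patients toward better treatments while a trial is still recruiting. Survival endpoints work against this aim. If recruitment lasts five years and the endpoint is five-year survival, every patient is assigned before anyone has been seen to survive to the endpoint. Whatever benefit there is must come from the early part of the survival curves.

Cui and Papanicolaou~\cite{CP} formulate this problem as a bandit with reward $S_k(\td)$, right censoring and delayed reporting. Their Kaplan--Meier index uses partial records, but their analysis treats those records as a perturbation of the completed ones. The resulting bound contains $\td$ times the sum of the gaps, so it is informative only when the endpoint is short relative to the trial. They leave open a minimax lower bound that reflects censoring.

We ask for the minimax regret when the endpoint may be arbitrarily long. The answer must depend on the survival model, since early follow-up predicts late survival only under some assumption. We show that for convex models this dependence is carried by one function from classical estimation theory.

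\subsection{Related work}

Without delay or censoring, the minimax regret for bounded rewards is of order $\sqrt{KT}$ \cite{ACFS,AB}. Foster et al.~\cite{FKQR} give a complexity measure for general models with immediate feedback.

\paragraph{Delayed and censored bandits}
Delay enters stochastic regret additively \cite{JGS}. Vernade et al.~\cite{VCP} and Manegueu et al.~\cite{MVCV} treat outcomes that are seen only when an event occurs, with a known delay law or a known tail bound. Lancewicki et al.~\cite{LSKM} allow unrestricted and reward-dependent delays. In the latter case they widen confidence intervals to cover the pending outcomes, with no model that predicts them. For a fixed delay $d$, the gap-dependent bounds of \cite{LSKM,SLAM} correspond to worst-case regret of order $\sqrt{KT\ln T}+d$, while \cite{ZS} gives $\sqrt{KT}+\sqrt{dT\ln K}$. Iterated logarithms are known to govern the number of adaptive rounds in best-arm identification \cite{AAAK,JSXC}. Our use of tower-type sample sizes comes from that work.

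\paragraph{Model-based approaches}
Wu and Wager~\cite{WW} and Xu, Lu and Song~\cite{XLS} exploit partial follow-up under proportional hazards. Zhang et al.~\cite{Z} study progressively revealed rewards. They bound the Bayesian regret of Thompson sampling in a Gaussian model with an informed prior, in terms of the information in early feedback. We ask the minimax version of their question, for nonparametric models and with matching lower bounds.

\paragraph{Estimation and extrapolation}
Donoho and Liu~\cite{DL} showed that a Hellinger modulus determines the minimax error for a linear functional over a convex model. Our estimator starts from the duality proofs of this fact in \cite{JN,PW}. Brown and Grabovsky~\cite{BG} found the exponent for extrapolating a completely monotone function. The logarithmic extrapolation range in our frailty example parallels the unseen-species problem \cite{OSW}, and its lower bound uses Chebyshev moment matching as in \cite{WY}.

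\subsection{Contributions}

Throughout, $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise. Let $\omega_s$ be the largest difference in $S(\td)$ between two laws of the model that cannot be told apart from $s/K$ censored records followed for $s$ rounds (see \eqref{eq:Phi}). Our main result, Theorem~\ref{thm:main}, states that the minimax regret over any convex model satisfies
\[
 \max_{s\le T}s\,\omega_s\ \lesssim\ \cR^*(T)\ \lesssim\ (\ln K)\max_{s\le T}s\,\omega_s .
\]
Thus the hardest single interim analysis determines the regret of the whole trial. No factor is lost in $T$, in $\td$, in the censoring level or in the size of the model. One policy attains the upper bound at all horizons, and there are models for which $\ln K$ is necessary.

This precision matters. For mixtures of exponentials, partial follow-up reduces the cost of the long endpoint from $\td$ to order $\td/\ln\td$ (Theorem~\ref{thm:rates}). A characterization up to logarithms could not distinguish this model from one in which partial follow-up is useless. For fixed $K$, the gain can be had while keeping the assumption-free rate if the model is wrong (Theorem~\ref{thm:robust}).

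A second policy gives $\cR^*(T)\lesssim(\log^*K)\sum_{s\le T}\omega_s$, where $\log^*$ is the iterated logarithm (Theorem~\ref{thm:sum}). This factor is also necessary. For unrestricted survival laws, with probability at least $p$ of escaping censoring, Theorem~\ref{thm:free} gives
\[
 \cR^*(T)\asymp\min\Bigl\{T,\ \sqrt{KT/p}+\td\bigl[1+(\log^*K-\log^*(p\td/K))_+\bigr]\Bigr\}.
\]

\subsection{Organization}
Section~\ref{sec:est} develops estimation from a fixed cohort with partial follow-up. Section~\ref{sec:bandit} presents the bandit model, the policy and the regret theorems. Section~\ref{sec:rates} evaluates them in specific models, and Section~\ref{sec:conc} discusses what remains. Full proofs are in the Supplementary Materials.

\section{Partial follow-up and concentration inequalities}\label{sec:est}

\subsection{Survival analysis preliminaries}

Age is measured in rounds, and the target age is a real number $\td\ge1$. A lifetime $\tau\in(0,\infty]$ has law $F$ and survival function $S$. We write $\mu(F)=S(\td)$.

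\begin{assumption}\textbf{(Convex model)}\label{ass:model}
The law $F$ belongs to a known convex set $\cM$ of laws on $(0,\infty]$ that are absolutely continuous on $(0,\infty)$. The diameter $\Db=\sup_{F,F'\in\cM}\{\mu(F)-\mu(F')\}$ is positive.
\end{assumption}

Convexity says that a mixture of two admissible patient populations is admissible. Each patient also has a censoring time $C\in[0,\infty]$ and a reporting delay $D\in\{1,2,\dots,\infty\}$. We use the catch-up reporting of \cite{CP}. Nothing is visible at ages $u<D$. At ages $u\ge D$ the record shows $\min(\tau,C,u)$ and whether this is an event, a censoring or the current end of follow-up.

\begin{assumption}\textbf{(Independent censoring and reporting)}\label{ass:cens}
The variables $\tau,C,D$ are independent. For a known $p\in(0,1]$ and a known nondecreasing $q:\mathbb N\to[0,1]$,
\[
 \Prob(C\ge\td)\ge p,\qquad \Prob(D\le u)\ge q(u)\quad(u\ge1).
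\]
The laws of $C$ and $D$ are otherwise unknown.
\end{assumption}

Both assumptions are in force throughout. We need no lower bound on survival probabilities or cumulative hazards.

\subsection{The follow-up modulus}

Let $\tau^{(u)}$ equal $\tau$ if $\tau\le\min(u,\td)$, and $\infty$ otherwise. Let $f,f'$ be its densities under $F,F'$ with respect to Lebesgue measure plus a unit mass at $\infty$. Le Cam's divergence between them is
\[
 \LC_u(F,F')=\frac12\int\frac{(f-f')^2}{f+f'}\in[0,1].
\]
It is within a factor two of the squared Hellinger distance. It is nondecreasing in $u$, and its square root bounds the total variation distance between the two laws of $\tau^{(u)}$.

\begin{definition}\textbf{(Follow-up modulus)}
For real $n\ge0$ and $u\ge1$,
\[
 \omega(n,u)=\sup\bigl\{\mu(F)-\mu(F'):\ F,F'\in\cM,\ n\,\LC_u(F,F')\le1\bigr\}.
\]
\end{definition}

The modulus is nonincreasing in both arguments. It equals $\Db$ for $n\le1$ and is at most $n^{-1/2}$ for $u\ge\td$.

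\begin{lemma}\textbf{(Scaling)}\label{lem:scale}
For $x\ge1$ and $F,F'\in\cM$,
\[
 \omega(n/x,u)\le\sqrt x\,\omega(n,u),\qquad
 \mu(F)-\mu(F')\le\omega(n,u)\bigl(1+n\,\LC_u(F,F')\bigr).
\]
\end{lemma}

\subsection{Concentration for fixed sample size}

For uncensored data, a bounded linear statistic attains the modulus.

\begin{lemma}\textbf{(Extrapolating statistic)}\label{lem:dual}
Fix $n>0$ and $u$, and put $\omega=\omega(n,u)$. There are a function $g$ with $|g|\le1$ and a constant $b$ such that, for every $F\in\cM$,
\[
 \E_F\,g(\tau^{(u)})^2\le1/n,\qquad
 \bigl|b+n\omega\,\E_F\,g(\tau^{(u)})-\mu(F)\bigr|\le\omega .
\]
\end{lemma}

To apply $g$ under unknown censoring, we assemble uncensored lifetimes from pieces of censored ones. The construction is a version without replacement of Efron's redistribution to the right~\cite{Efron}.

Take $N$ i.i.d.\ records of age at least $u$, where $u$ is an integer, and put $v=\min(u,\td)$. Regard record $i$ as censored at $C_i'=\min(C_i,v)\one\{D_i\le u\}$, and let $X_i=\min(\tau_i,C_i')$. Start $M\le N$ \emph{chains} on the first $M$ records and let age increase. If the record of a chain has an event, the chain finishes with that age as its outcome. If the record is censored at an age $c<v$, the chain moves to the first unused record with $X_i>c$. A chain that survives to $v$ finishes with outcome $\infty$. If a required move is impossible, the construction stops, and all $U$ chains then alive are \emph{unfinished}. Otherwise $U=0$.

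\begin{lemma}\textbf{(Relay sampling)}\label{lem:relay}
Suppose $32M\le pq(u)N$. There are i.i.d.\ copies $\zeta_1,\dots,\zeta_M$ of $\tau^{(u)}$, on an extension of the probability space, such that $\zeta_i$ is the outcome of chain $i$ whenever that chain finishes. Moreover $\Prob(U\ge z)\le4e^{-z}$ for $z>0$.
\end{lemma}

\begin{theorem}\textbf{(Concentration under partial follow-up)}\label{thm:est}
Fix a real $n>0$ and an integer $u\ge1$, and put $\omega=\omega(pq(u)n,u)$. There is a function $\bar\mu$ on $\cM$ with $|\bar\mu-\mu|\le8\omega$ and the following property. For every $y\ge1$ there is an estimator $\widehat\mu$, based on $\lceil ny\rceil$ i.i.d.\ records of age at least $u$, such that
\begin{align}
 \Prob\bigl(|\widehat\mu-\bar\mu(F)|>192\,x\omega\bigr)&\le6e^{-y\min(x,x^2)}&&(x>0),\label{eq:noise}\\
 \Prob\bigl(|\widehat\mu-\mu(F)|>200\,x\omega\bigr)&\le6e^{-yx}&&(x\ge1).\label{eq:err}
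\end{align}
\end{theorem}

We call such a group of records an \emph{$(n,y)$-batch}. The parameter $n$ sets the accuracy and $y$ sets the confidence. Appendix~\ref{app:est} proves the results of this section.

\section{The survival bandit model and the review algorithm}\label{sec:bandit}

\subsection{Survival bandit model}

There are $K\ge2$ arms. Arm $k$ has its own laws of $\tau$, $C$ and $D$, which satisfy Assumptions~\ref{ass:model} and~\ref{ass:cens}. At round $t$ a policy chooses an arm $a_t$ from the records visible at the end of round $t-1$, and a new independent patient is enrolled on that arm. This patient has age $t'-t$ at the end of round $t'$. Write $\mu_k$ for the survival probability of arm $k$ at $\td$, $k^*$ for an optimal arm, and $\Delta_k=\mu_{k^*}-\mu_k$.

\begin{definition}\textbf{(Minimax regret)}
The regret is $\cR(T)=\sum_{t\le T}\Delta_{a_t}$. The minimax regret $\cR^*(T)$ is the infimum over policies of the supremum of $\E[\cR(T)]$ over all admissible laws of the $K$ arms.
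\end{definition}

By round $s$, a balanced trial has about $s/K$ patients per arm, with follow-up of order $s$. We therefore define
\begin{equation}\label{eq:Phi}
 \omega_s=\omega\bigl(pq(s)s/K,\ s\bigr),\qquad \Phi(T)=\max_{1\le s\le T}s\,\omega_s .
\end{equation}
The sequence $\omega_s$ is nonincreasing, and Lemma~\ref{lem:scale} gives
\begin{equation}\label{eq:floor}
 \Db\min\bigl\{1,\sqrt{K/(ps)}\bigr\}\le\omega_s\le\Db .
\end{equation}

\subsection{The algorithm}

Discarding an arm for good at time $s$ calls for an error probability of about $s/T$, which brings in a logarithm of $T$. Our policy instead keeps every arm under review, at a rate that falls with its estimated gap. The need to revisit a rejected arm also motivates the review step of \cite{CP}. Resampling according to estimated gaps is an idea of Gupta, Koren and Talwar~\cite{GKT}. Set
\[
 u_j=2^jK,\qquad L=8+2\ln K,\qquad
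 \varepsilon_j=6400\,\Phi(u_j)/u_j,\qquad \rho_j=\sqrt L\,\varepsilon_j .
\]

\begin{algorithm}[ht]
\caption{Allocation with graded review}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\widehat\Delta_{k,0}=0$ for all $k$, and $A_0=\{1,\dots,K\}$.
\For{epoch $j=0,1,2,\dots$}
 \State Set $d_{k,j}=\max\{\rho_j,\widehat\Delta_{k,j}\}$ and $B_j=\{k:\widehat\Delta_{k,j}\le2\rho_j\}$.
 \State \textbf{Review:} enroll a $\bigl(\frac{u_j}{KL}(\rho_j/d_{k,j})^{3/2},L\bigr)$-batch on each arm $k$.
 \State \textbf{Shortlist:} if $|B_j|\le K/L$, enroll a $(u_j/K,L)$-batch on each arm of $B_j$.
 \State \textbf{Treatment:} for $u_j$ rounds, choose an arm uniformly at random from $A_j$.
 \State Using Theorem~\ref{thm:est} with $u=u_j$, compute $\widehat\mu_k$ from the review batches and $\widetilde\mu_k$ from the shortlist batches. Clip all estimates to $[0,1]$.
 \State Set $\widehat\Delta_{k,j+1}=\max_l\widehat\mu_l-\widehat\mu_k$.
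 \State If $|B_j|>K/L$, set $A_{j+1}=B_j$.
 \State Otherwise set $A_{j+1}=\{k\in B_j:\widetilde\mu_k\ge\max_{l\in B_j}\widetilde\mu_l-2\varepsilon_j\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The treatment phase lets the batches reach age $u_j$. The exponent $3/2$ is above $1$, so the cost of reviewing a poor arm is summable over epochs. It is below $2$, so such an arm becomes steadily less likely to look good by chance.

\subsection{Regret analysis}

\begin{lemma}\textbf{(Lower bound)}\label{lem:lower}
For every $T$, $\cR^*(T)\ge\Phi(T)/32$.
\end{lemma}

For the upper bound, let $Z_j$ be the smallest $Z\ge\rho_j$ such that
\begin{equation}\label{eq:Z}
 |\widehat\Delta_{k,j}-\Delta_k|\le(\Delta_k+Z)/4\qquad\text{for all }k.
\end{equation}

\begin{lemma}\textbf{(Recovery from estimation errors)}\label{lem:recover}
For all $j$ and $x\ge1$, $\Prob(Z_j>x\rho_j)\le1/(Kx^2)$.
\end{lemma}

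\begin{lemma}\textbf{(Cost of the three phases)}\label{lem:cost}
Let $T\ge K$. Through round $T$, the expected regret of the review phases is $\lesssim\sqrt L\,\Phi(T)$. That of the shortlist and treatment phases is $\lesssim L\,\Phi(T)$.
\end{lemma}

\begin{proof}[Proof sketch]
Regret is charged to arms. The charges to arm $k$ grow geometrically until its gap is resolved and decay geometrically afterwards, so the number of epochs does not enter. The $k$th best arm carries a weight of order $1/k$ in the treatment phases. Appendix~\ref{app:upper} gives the details.
\end{proof}

\begin{theorem}\textbf{(Minimax regret with partial follow-up)}\label{thm:main}
For every model $\cM$ and all $K,T,\td,p,q$,
\[
 \Phi(T)/32\ \le\ \cR^*(T)\ \lesssim\ \Phi(T)\ln K .
\]
Algorithm~\ref{alg:main} attains the upper bound for all $T$ simultaneously. Whenever $K$ is a power of two, there are $\cM$, $\td$ and $T$, with $p=1$ and $q\equiv1$, for which $\cR^*(T)\ge\frac1{16}\Phi(T)\log_2K$.
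\end{theorem}

\begin{proof}
The two bounds follow from Lemmas~\ref{lem:lower} and~\ref{lem:cost}. For $T<K$, every policy has regret at most $T\Db=\Phi(T)$. Appendix~\ref{app:lower} constructs the example.
\end{proof}

When the numbers $2^j\omega_{2^j}$ decay geometrically away from a bounded number of peaks, $\sum_{s\le T}\omega_s$ has the same order as $\Phi(T)$. The dependence on $K$ is then far smaller. Let $\log^*x$ be the number of applications of $\log_2$ needed to bring $x$ to at most $1$.

\begin{theorem}\textbf{(Regret with many arms)}\label{thm:sum}
For every model $\cM$ and all $K,T,\td,p,q$,
\[
 \cR^*(T)\lesssim(\log^*K)\sum_{s\le T}\omega_s .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The policy keeps a reference arm and halves a bound on its expected gap in each stage. A review against the reference screens out poor arms. A tournament of $O(\log^*K)$ heats then selects the next reference, and each heat costs one waiting period. Appendix~\ref{app:tour} gives the policy and the proof.
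\end{proof}

\begin{remark}\textbf{(Other forms of feedback)}
The survival structure is used only in Lemma~\ref{lem:relay}, which is not needed when $p=1$ and $q\equiv1$. In that case the bounds of Theorems~\ref{thm:main} and~\ref{thm:sum} hold, with the same proofs, for any convex dominated family of laws of a patient history and any affine reward $\mu\in[0,1]$. One replaces $\tau^{(u)}$ by the history visible at age $u$. This history may include surrogate markers or outcome-dependent reporting.
\end{remark}

\section{Explicit rates}\label{sec:rates}

In this section $q(1)\ge1/2$, as for the geometric delays simulated in \cite{CP}. Put $\nd=p\td/K$, the effective sample size per arm when the first patient reaches the endpoint. Proofs are in Appendices~\ref{app:rates}--\ref{app:free}.

\subsection{The cost of a long endpoint}

\begin{theorem}\textbf{(Rates in four models)}\label{thm:rates}
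For each model in Table~\ref{tab:rates},
\[
 \Phi(T)\asymp\min\bigl\{T,\ \sqrt{KT/p}+w\bigr\}.
\]
In the last row the constants depend on $m$. For fixed $K$ this is the order of the minimax regret.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The cost $w$ of a long endpoint. The last column is for fixed $K,p,m$ as $T\to\infty$.}\label{tab:rates}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Model & $w$ & $\cR^*(T)=o(T)$ iff\\
\midrule
Unrestricted & $\td$ & $\td=o(T)$\\
Nonincreasing hazard & $\td$ & $\td=o(T)$\\
Mixtures of exponentials & $\td/\ln(e+\nd)$ & $\td=o(T\ln T)$\\
Polynomial density of degree $<m$ on $[0,\td]$ & $\td(\nd)^{-1/(2m)}$ & $\td=o(T^{2m/(2m-1)})$\\
\bottomrule
\end{tabular}
\end{table}

The third model consists of all $S(u)=\int e^{-\lambda u}\,G(d\lambda)$ with $G$ a probability measure on $[0,\infty)$. Each patient has a constant hazard, and the frailty distribution is arbitrary and may include a cured fraction. In this model the average regret can vanish even when the endpoint is much longer than the whole trial. Such laws have nonincreasing hazards, but the second row shows that this property alone does not improve the rate.

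An extrapolation model cannot be fully checked before the endpoint is reached. The next result limits the harm from a wrong choice.

\begin{theorem}\textbf{(Protection against misspecification)}\label{thm:robust}
Run Algorithm~\ref{alg:main} with $\Phi'(u)=\Phi(u)+\sqrt{2Ku/p}$ in place of $\Phi(u)$, and use the estimators of the unrestricted model whenever $u_j\ge\td$. If all arms belong to $\cM$, then $\E[\cR(T)]\lesssim\Phi'(T)\ln K$. For arbitrary absolutely continuous survival laws, $\E[\cR(T)]\lesssim\td+\Phi'(T)\ln K$.
\end{theorem}

For fixed $K$, one policy is therefore rate-optimal both for a chosen row of Table~\ref{tab:rates} and for the first row.

\subsection{The unrestricted model}

Define $\ell(K,y)=1+(\log^*K-\log^*y)_+$.

\begin{theorem}\textbf{(Minimax regret without a survival model)}\label{thm:free}
If $\cM$ contains all laws that are absolutely continuous on $(0,\infty)$, then
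\[
 \cR^*(T)\asymp\min\bigl\{T,\ \sqrt{KT/p}+\td\,\ell(K,\nd)\bigr\}.
\]
The same formula with $p=1$ and $\td=d$ gives the minimax regret of the stochastic bandit with rewards in $[0,1]$ and a fixed delay $d\ge1$.
\end{theorem}

Take $p=1$, $\td=K\log^*K$ and $T=\td\log^*K$. Then $\sqrt{KT}+\td$ and $\sum_{s\le T}\omega_s$ are of order $\td$, while $\cR^*(T)\asymp\td\log^*K$. So the factor in Theorem~\ref{thm:sum} is necessary, and regret $O(\sqrt{KT}+d)$ is unattainable under a fixed delay.

\section{Conclusion}\label{sec:conc}

For a fixed number of arms, the minimax regret of a survival bandit over a convex model is of order $\max_{s\le T}s\,\omega_s$. Whether adaptive allocation can help under a long endpoint is thus decided by a two-point calculation that can be made before the trial begins.

The results concern rates. The numerical constants are large and have not been optimized, and the statistic in Lemma~\ref{lem:dual} is defined by a convex program that may be infinite-dimensional. The theory also restricts each arm separately. Models that link the arms, such as proportional hazards with an unknown baseline, are not covered.

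\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Fixed-Cohort Proofs}\label{app:est}

For $F,F'\in\cM$ and $\theta\in(0,1]$, the laws $F_\pm=\frac12(F+F')\pm\frac\theta2(F-F')$ belong to $\cM$ and satisfy
\begin{equation}\label{eq:shrink}
 \LC_u(F_+,F_-)=\theta^2\LC_u(F,F'),\qquad \mu(F_+)-\mu(F_-)=\theta\{\mu(F)-\mu(F')\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Use \eqref{eq:shrink} with $\theta=x^{-1/2}$ for the first claim. For the second, take $1/\theta=\max\{1,\sqrt{n\LC_u(F,F')}\}\le1+n\LC_u(F,F')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Lemma~\ref{lem:scale} and $\Db>0$ imply $\omega>0$. Write $\E_Fg$ for $\E_Fg(\tau^{(u)})$, and define
\[
 \Psi(g;F,F')=\mu(F)-\mu(F')-n\omega\Bigl[\E_Fg-\E_{F'}g-\tfrac12\bigl(\E_Fg^2+\E_{F'}g^2\bigr)\Bigr].
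\]
Over $|g|\le1$, the bracket is maximized at $g=(f-f')/(f+f')$, where it equals $\LC_u(F,F')$. By Lemma~\ref{lem:scale}, $\min_g\Psi\le\omega$ for each pair $(F,F')$.

Fan's minimax theorem~\cite{Fan} allows $\min_g$ and $\sup_{F,F'}$ to be exchanged if $\Psi$ is convex and lower semicontinuous in $g$ on a compact convex set, and concave in $(F,F')$ on a convex set. Here the unit ball of $L^\infty$ is weak-$*$ compact and $\Psi$ is affine in $(F,F')$. Convexity and lower semicontinuity in $g$ follow from $\E_Fg^2=\sup_{|h|\le1}\E_F(2gh-h^2)$. Hence one $g$ satisfies $\Psi(g;F,F')\le\omega$ for all pairs.

Taking $F=F'$ gives $\E_Fg^2\le1/n$. Dropping the squares shows that $\mu(F)-n\omega\E_Fg$ varies by at most $\omega$ over $\cM$. Let $b$ be any of its values.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relay}]
If the construction stops at age $\sigma$, complete the unfinished chains by auxiliary independent draws from the law of $\tau^{(u)}$ given $\tau>\sigma$. This defines $\zeta_1,\dots,\zeta_M$.

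Condition on all $C_i'$, and let $0=c_0<\dots<c_r=v$ be a grid containing their values. Suppose the moves at age $c_i$ succeed. The live chains then occupy distinct records with $\tau>c_i$ and $C'\ge c_{i+1}$, and these records are determined by the history through $c_i$. Given that history, their lifetimes are independent with law $F(\cdot\mid\tau>c_i)$. The same is true of the auxiliary lifetimes after a stop. On each interval $(c_i,c_{i+1}]$, the live chains therefore evolve as independent survivors from $F$. By induction the $\zeta_i$ are i.i.d.\ copies of $\tau^{(u)}$.

Suppose $U=h\ge1$. Then $h$ of the $\zeta_i$ exceed $\sigma<v$. Every record with $X_i>\sigma$ is unused or carries a live chain, so fewer than $h$ records have $X_i>\sigma$. Let $a$ be the first age in $[0,v]$ at which $S\le h/(8M)$, with $a=v$ if there is none. By continuity $S(a)\ge h/(8M)$, with equality if $a<v$.

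If $\sigma\ge a$, then $a<v$ and at least $h$ of the $\zeta_i$ exceed $a$. This has probability at most $(eMS(a)/h)^h=(e/8)^h\le e^{-h}$. If $\sigma<a$, then fewer than $h$ records have both $C_i'=v$ and $\tau_i>a$. Their number is binomial with mean at least $Npq(u)h/(8M)\ge4h$, so Chernoff's bound gives probability at most $e^{-9h/8}$. Thus $\Prob(U=h)\le2e^{-h}$. Sum over $h\ge z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Put $n'=pq(u)n$. If $n'\le64$, then $\Db\le8\omega$ by Lemma~\ref{lem:scale}. In this case let $\widehat\mu=\bar\mu$ be any fixed value of $\mu$ on $\cM$.

Otherwise take $g$ and $b$ from Lemma~\ref{lem:dual} at $(n',u)$. Run $M=\lfloor n'y/32\rfloor\ge n'y/64$ chains, and set
\[
 \bar\mu(F)=b+n'\omega\,\E_Fg,\qquad
 \widehat\mu=b+\frac{n'\omega}{M}\sum_{i\text{ finished}}g(\zeta_i).
\]
With $\Sigma=\sum_{i\le M}(g(\zeta_i)-\E_Fg)$, we have $|\widehat\mu-\bar\mu(F)|\le64\omega(|\Sigma|+U)/y$. The summands of $\Sigma$ are bounded by $2$, and its variance is at most $M/n'\le y/32$. Bernstein's inequality gives
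\[
 \Prob(|\Sigma|>2xy)\le2\exp\Bigl(-\frac{4x^2y}{1/16+8x/3}\Bigr)\le2e^{-y\min(x,x^2)}.
\]
Also $\Prob(U\ge xy)\le4e^{-xy}$. This proves \eqref{eq:noise}, and \eqref{eq:err} follows from $|\bar\mu-\mu|\le8\omega$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We use the change of measure of \cite{ACFS}. Fix $s\le T$ and $F,F'\in\cM$ with $\mu(F)>\mu(F')$ and $(pq(s)s/K)\LC_s(F,F')\le1$. Form $F_\pm$ with $\theta=1/8$. Their densities for $\tau^{(s)}$ satisfy $f_+\ge(1-\theta)(f+f')/2$, so
\[
 \mathrm{KL}(f_-\|f_+)\le\int\frac{(f_+-f_-)^2}{f_+}\le\frac{4\theta^2}{1-\theta}\LC_s(F,F')=\frac{\LC_s(F,F')}{14}.
\]
On every arm let $C=\td$ with probability $p$ and $C=0$ otherwise, and let $\Prob(D\le u)=q(u)$. Reveal $C$ and $D$ at enrollment, together with $\tau^{(s)}$ if $C>0$ and $D\le s$. This includes everything a policy can see before round $s$.

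Under $\Prob_0$ all arms have law $F_-$. Under $\Prob_k$ arm $k$ has law $F_+$ instead. Let $N_k$ count its pulls through round $s$. By the chain rule, $\mathrm{KL}(\Prob_0\|\Prob_k)\le\E_0[N_k]\,pq(s)\LC_s(F,F')/14$, whose average over $k$ is at most $1/14$. Pinsker's and Jensen's inequalities give
\[
 \frac1K\sum_k\E_k[N_k]\le\frac sK+\frac{s}{\sqrt{28}}\le\frac{3s}4 .
\]
For some $k$ the regret under $\Prob_k$ is therefore at least $(s/4)\{\mu(F)-\mu(F')\}/8$. Take the supremum over $F,F'$ and $s$.
\end{proof}

\paragraph{The factor $\ln K$ is necessary.}
Let $K=2^m$, $d=K^2$, $T=\td=Kd$, $p=1$ and $q\equiv1$. Let $\cM$ be the convex set of laws with $\Prob(u<\tau\le\td)\le d/u$ for all $u>0$. Since $S(s)-d/s\le\mu(F)\le S(s)$ for $s\le\td$, we have $\omega_s\le\sqrt{K/s}+d/s$. Hence $\Phi(T)\le\sqrt{KT}+d=2d$.

For $i=1,\dots,m$, create $K2^{-i}$ arms of type $i$. On such an arm the lifetime is uniform on $(2^{i-1}d,2^id)$ with probability $2^{-i}$, and infinite otherwise. The one remaining arm has $\tau=\infty$. All these laws lie in $\cM$, and type $i$ has gap $2^{-i}$. Label the arms by a uniform random permutation.

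Consider a round in $(2^{i-2}d,2^{i-1}d]$, and condition on the labels of each type below $i$. The other $K2^{1-i}$ arms cannot yet have produced an event, so the choice of the policy is independent of their arrangement. Half of them have type $i$, and the types below $i$ have larger gaps. The expected gap of the chosen arm is thus at least $2^{-i-1}$. Each $i$ contributes $d/8$, so $\cR^*(T)\ge md/8\ge\Phi(T)\log_2K/16$. \qed

\section{Proof of the Regret Bound}\label{app:upper}

Batch sizes are fixed before their patients are enrolled. Theorem~\ref{thm:est} therefore applies conditionally on the records and random choices of earlier epochs. Since $\Phi$ is nondecreasing, $\rho_{j+1}\ge\rho_j/2$.

\subsection{Proof of Lemma~\ref{lem:recover}}
By Lemma~\ref{lem:scale}, the modulus for the review batch of arm $k$ in epoch $j$ is at most
\[
 \sqrt L\,(d_{k,j}/\rho_j)^{3/4}\,\omega_{u_j}\le\rho_j^{1/4}d_{k,j}^{3/4}/6400 .
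\]
Let $W_j$ be the smallest $W\ge1$ such that $|\widehat\mu_k-\mu_k|\le(W\rho_j)^{1/4}d_{k,j}^{3/4}/32$ for all $k$. By \eqref{eq:err} and $z\ge1+\ln z$,
\begin{equation}\label{eq:W}
 \Prob(W_j>x)\le6Ke^{-Lx^{1/4}}\le6Ke^{-L}x^{-L/4}\le\frac1{Kx^2}\qquad(x\ge1).
\end{equation}
Put $V=\max\{Z_j,W_j\rho_j\}$. From \eqref{eq:Z} we have $d_{k,j}\le2\Delta_k+Z_j$, and hence $|\widehat\mu_k-\mu_k|\le(2\Delta_k+V)/32$. It follows that $|\max_l\widehat\mu_l-\mu_{k^*}|\le V/32$ and $|\widehat\Delta_{k,j+1}-\Delta_k|\le(\Delta_k+V)/16$. Therefore
\begin{equation}\label{eq:rec}
 Z_{j+1}\le\max\{\rho_{j+1},\ Z_j/4,\ W_j\rho_j/4\}.
\end{equation}
We have $Z_0=\rho_0$, because $\rho_0\ge3\Db$ by \eqref{eq:floor}. Iterating \eqref{eq:rec} with $\rho_{j-h}\le2^h\rho_j$ gives $Z_j/\rho_j\le\max\{1,\max_{1\le h\le j}2^{-h}W_{j-h}\}$. By \eqref{eq:W}, $\Prob(Z_j>x\rho_j)\le\sum_{h\ge1}4^{-h}/(Kx^2)$. \qed

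\subsection{Proof of Lemma~\ref{lem:cost}}
Let $J$ be the largest $j$ with $u_j\le T$. Epoch $j$ lasts at least $u_j+K$ rounds, so epochs $0,\dots,J$ cover the horizon. All sums over $j$ below run over these epochs. Put $\Gamma=6400\,\Phi(T)$, so that $u_j\varepsilon_j\le\Gamma$ and $u_j\rho_j\le\sqrt L\,\Gamma$. Order the arms so that $0=\Delta_1\le\dots\le\Delta_K$.

\paragraph{Two counting bounds.}
If $u_jr_j\le G$ for all $j$, then for every $\Delta>0$,
\begin{equation}\label{eq:geom}
 \sum_ju_j\Delta\min\{1,(r_j/\Delta)^{3/2}\}\le6G,\qquad
 \sum_ju_j\Delta\,\one\{\Delta\le3r_j\}\le6G .
\end{equation}
Indeed, $x_j=u_j\Delta/G$ doubles with $j$. The terms are at most $G\min\{x_j,x_j^{-1/2}\}$ and $Gx_j\one\{x_j\le3\}$, respectively.

Call a set $A$ of arms \emph{$r$-accurate} if $\{k:\Delta_k\le r\}\subseteq A\subseteq\{k:\Delta_k\le3r\}$. For such a set and any $b>0$,
\begin{equation}\label{eq:rank}
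 \frac{\sum_{k\in A}\Delta_k}{\max\{|A|,b\}}\le3\sum_{k=1}^K\frac{\Delta_k\one\{\Delta_k\le3r\}}{\max\{k,b\}}.
\end{equation}
To see this, let $k\le|A|$. Then $\Delta_k\le3r$. The $k$th smallest gap in $A$ equals $\Delta_k$ if $\Delta_k\le r$, and is at most $3r<3\Delta_k$ otherwise.

\paragraph{Review.}
If $Z_j\le\Delta_k$, then $d_{k,j}\ge\Delta_k/2$. Lemma~\ref{lem:recover} thus gives
\begin{equation}\label{eq:review}
 \E[(\rho_j/d_{k,j})^{3/2}]\le4\min\{1,(\rho_j/\Delta_k)^{3/2}\}.
\end{equation}
The review batch of arm $k$ has at most $1+(u_j/K)(\rho_j/d_{k,j})^{3/2}$ patients. By \eqref{eq:geom}, the expected review regret is at most $24\sqrt L\,\Gamma+K\Db(J+1)$. By \eqref{eq:floor}, $K\Db(J+1)\le2\Db\sqrt{KT}\le2\Phi(T)$.

\paragraph{Shortlist and treatment on the good event.}
The treatment phase of epoch $0$ costs at most $K\Db\le\Phi(T)$. Pair the shortlist phase of epoch $j$ with the treatment phase of epoch $j+1$. Both use only arms of $B_j$. Let $\mathcal G_j$ be the event that $Z_j=\rho_j$ and that every shortlist estimate of epoch $j$ has error at most $\varepsilon_j/2$. By Lemma~\ref{lem:recover} and \eqref{eq:err}, $\Prob(\mathcal G_j^c)\le2/K$.

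On $\mathcal G_j$ the set $B_j$ is $\rho_j$-accurate, by \eqref{eq:Z}. If $|B_j|>K/L$, the pair has conditional expected cost $2u_j\sum_{k\in B_j}\Delta_k/|B_j|$. If $|B_j|\le K/L$, the shortlist costs at most $2u_j\sum_{k\in B_j}\Delta_k/(K/L)$. In that case $A_{j+1}$ is $\varepsilon_j$-accurate, and the treatment phase has conditional expected cost $2u_j\sum_{k\in A_{j+1}}\Delta_k/|A_{j+1}|$.

Apply \eqref{eq:rank} to $B_j$ with $b=K/L$ and to $A_{j+1}$ with $b=1$. Then sum over $j$ by \eqref{eq:geom}. The total is at most
\[
 36\,\Gamma\Bigl[\sqrt L\sum_{k\le K}\frac1{\max\{k,K/L\}}+\sum_{k\le K}\frac1k\Bigr]
 \le36\,\Gamma\bigl[\sqrt L(2+\ln L)+1+\ln K\bigr]\lesssim L\,\Gamma .
\]

\paragraph{Shortlist and treatment on the bad event.}
The set $B_j$ is nonempty, so a shortlist phase requires $L\le K$. Each arm of $B_j$ is therefore pulled at most $3u_j$ times in the pair. By \eqref{eq:Z}, $k\in B_j$ implies $Z_j\ge\Delta_k/3$. Lemma~\ref{lem:recover} gives
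\begin{equation}\label{eq:far}
 \Prob(k\in B_j)\le\frac{9\rho_j^2}{K\Delta_k^2}\qquad\text{if }\Delta_k>3\rho_j .
\end{equation}
Together with $\Prob(\mathcal G_j^c)\le2/K$, this yields $\Prob(\mathcal G_j^c,\ k\in B_j)\le(18/K)\min\{1,(\rho_j/\Delta_k)^2\}$ for every suboptimal $k$. By \eqref{eq:geom}, these events contribute at most $324\sqrt L\,\Gamma$. \qed

\section{Proof of Theorem~\ref{thm:sum}}\label{app:tour}

In this section $\epsilon_j=2^{-j}\Db$. We prove a more flexible bound, which is used again in Appendix~\ref{app:free}. Comparison with a reference arm follows \cite{KKS}, and the tournament adapts the elimination schedules of \cite{AAAK,JSXC}.

\begin{lemma}\textbf{(Tournament bound)}\label{lem:tour}
Let $J\ge0$. Suppose that positive integers $n_j,v_j$ satisfy $\omega(pq(v_j)n_j,v_j)\le\epsilon_j$ for $1\le j\le J$. Then
\[
 \cR^*(T)\lesssim T\epsilon_J+\sum_{j=1}^J\epsilon_j\Bigl[Kn_j+v_j\,\ell\Bigl(K,\frac{v_j}{Kn_j}\Bigr)\Bigr].
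\]
\end{lemma}

\begin{proof}
\emph{The policy.} The state consists of a reference arm $b$ and numbers $d_k$. Initially $b$ is arbitrary and $d_k=\epsilon_0$. In stage $j$ write $\epsilon,n,v$ for $\epsilon_j,n_j,v_j$. To \emph{wait} is to pull $b$ for $v$ rounds. All estimates use Theorem~\ref{thm:est} with $u=v$. Define
\[
 a_1=\max\bigl\{1,\sqrt{v/(Kn)}\bigr\},\qquad a_{r+1}=2^{a_r},\qquad K_0=K,\qquad K_r=\lceil K8^{-a_r}\rceil,
\]
and let $R$ be the first $r$ with $K_r=1$. The stage has three steps.
\begin{enumerate}
\item Enroll an $(n\epsilon/d_k,1)$-batch on each arm $k$ and a separate $(n,1)$-batch on $b$. Wait, and compute the respective estimates $\widehat\mu_k$ and $\nu$. Set $d_k'=\max\{\epsilon,\nu-\widehat\mu_k\}$.
\item Form a list of $K$ entries. Entry $k$ is arm $k$ if $d_k'=\epsilon$, and a copy of $b$ otherwise.
\item In heat $r=1,\dots,R$, enroll a new $(n,a_r^2)$-batch for each remaining entry. Wait, and keep the $K_r$ entries with the largest estimates.
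\end{enumerate}
The last entry $b'$ and the numbers $d_k'$ form the next state. After stage $J$, pull the reference arm forever.

\emph{Size of a stage.} We have $a_r\ge2^{r-1}$ and $\log^*a_r=r-1+\log^*a_1$. Also $\log^*(a_1^2)\le2+\log^*a_1$. Since $K_r=1$ once $a_r\ge K$, it follows that $R\le4\,\ell(K,v/(Kn))$. The first heat enrolls at most $2\max\{Kn,v\}$ patients. For $r<R$, heat $r+1$ enrolls at most $4Kn2^{-a_r}$. The heats together enroll $\lesssim Kn+v$ patients.

\emph{Loss in the heats.} All heats of a stage share the function $\bar\mu$ of Theorem~\ref{thm:est}, and $|\bar\mu-\mu|\le8\epsilon$. Condition on the past at the start of heat $r$, and put $a=a_r$. Let $\xi_i$ be the absolute error of entry $i$ about its $\bar\mu$-value. Let $H$ be the average of the $K_r$ largest $\xi_i$, and put $z=576\,\epsilon/\sqrt a$. For $x\ge3/\sqrt a$ we have $\min(x,x^2)\ge x/\sqrt a$, so \eqref{eq:noise} gives
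\[
 \E(\xi_i-z)_+\le192\epsilon\int_{3/\sqrt a}^\infty6e^{-a^{3/2}x}\,dx\lesssim\epsilon\,a^{-3/2}e^{-3a}.
\]
Now $H\le z+K_r^{-1}\sum_i(\xi_i-z)_+$ and $K_{r-1}/K_r\le8^a\le e^{3a}$. Hence $\E H$ and each $\E\xi_i$ are $\lesssim\epsilon/\sqrt a$.

The average estimate of the survivors is at least that of all entries. So the average of $\bar\mu$ over the list falls by at most $2H$. If the entry $i$ with the largest $\bar\mu$ is dropped, every survivor has an estimate at least as large as that of $i$. So the maximum of $\bar\mu$ falls by at most $\xi_i+H$. The series $\sum_ra_r^{-1/2}$ is bounded, and passing between $\bar\mu$ and $\mu$ costs $16\epsilon$ in total. We conclude that
\begin{equation}\label{eq:heats}
 \parbox{0.82\linewidth}{after any number of heats, the average gap and the smallest gap in the list exceed their initial values by $O(\epsilon)$ in expectation.}
\end{equation}

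\emph{Invariants.} We claim that at the end of every stage, with universal constants,
\begin{equation}\label{eq:inv}
 \E d_k'\le2\Delta_k+c_0\epsilon,\qquad \E\Delta_{b'}\lesssim\epsilon,\qquad \E[\Delta_k/d_k']\lesssim1 .
\end{equation}
These hold for the initial state with $\epsilon=\epsilon_0$. Assume that they hold for $(b,d_k)$ with $2\epsilon$ in place of $\epsilon$. Put $e_0=|\nu-\mu_b|$ and $e_k=|\widehat\mu_k-\mu_k|$. By \eqref{eq:err} and Lemma~\ref{lem:scale},
\[
 \E e_0^2\lesssim\epsilon^2,\qquad \E e_k^2\lesssim\epsilon\,\E d_k .
\]
Since $d_k'\le\epsilon+\Delta_k+e_0+e_k$, we get $\E d_k'\le\Delta_k+c_1\epsilon+\E d_k/4$ for a universal $c_1\ge1$. The first invariant follows with $c_0=2c_1$. In particular $\E e_k^2\lesssim\epsilon(\Delta_k+\epsilon)$ in every stage.

If entry $k^*$ is replaced by a copy of $b$, then $\nu>\widehat\mu_{k^*}$, and so $\Delta_b\le e_0+e_{k^*}$. In either case the smallest initial gap in the list is at most $e_0+e_{k^*}$. With \eqref{eq:heats} this proves the second invariant, with a constant that depends only on $c_0$.

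The third invariant is trivial if $\Delta_k\le\epsilon$. Otherwise use $\Delta_k\le d_k'+\Delta_b+e_0+e_k$. When $e_k\le\Delta_k/2$, this gives $\Delta_k/d_k'\le2+2(\Delta_b+e_0)/\epsilon$, which has bounded expectation. The event $e_k>\Delta_k/2$ has probability $\lesssim\epsilon/\Delta_k$ by Chebyshev's inequality, and $\Delta_k/d_k'\le\Delta_k/\epsilon$ always. Only the first two invariants were used, so the constants do not grow with the stage.

\emph{Regret of a stage.} The batches on the $K$ arms in step~1 cost at most $K\Db+n\epsilon\sum_k\E[\Delta_k/d_k]\lesssim Kn\epsilon$. Here $\Db\le\sqrt n\,\epsilon$ by Lemma~\ref{lem:scale}. The separate batch on $b$ and the $R+1$ waits cost $\lesssim(n+Rv)\epsilon$. The initial average gap in the list is at most $\Delta_b+(\epsilon/K)\sum_k\Delta_k/d_k'$, whose expectation is $\lesssim\epsilon$ by \eqref{eq:inv}. By \eqref{eq:heats}, the heats cost $\lesssim(Kn+v)\epsilon$. Summing over the stages and adding $O(T\epsilon_J)$ for the final reference proves the lemma.
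\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
For $j\ge1$ let $s_j$ be the first $s$ with $\omega_s\le\epsilon_j$. Let $J$ be the largest $j$ with $s_j\le T$, or $0$ if there is none. By \eqref{eq:floor}, $J$ is finite and $s_j>K$. Apply Lemma~\ref{lem:tour} with $v_j=s_j$ and $n_j=\lceil s_j/K\rceil\le2s_j/K$. We have $\ell(K,\cdot)\le2\log^*K$ and $T\epsilon_J\le2T\omega_T\le2\sum_{s\le T}\omega_s$. Finally,
\[
 \sum_{j\le J}\epsilon_js_j\le2\sum_{j\le J}\epsilon_j(s_j-1)\le2\sum_{s\le T}\ \sum_{j:\,\epsilon_j<\omega_s}\epsilon_j\le4\sum_{s\le T}\omega_s .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

All four models are convex and have $\Db=1$. For nonincreasing hazards, convexity holds because sums of log-convex functions are log-convex. Put $n_s=pq(s)s/K$, so that $\nd s/(2\td)\le n_s\le\nd s/\td$.

By \eqref{eq:floor}, $\Phi(T)\ge\min\{T,\sqrt{KT/p}\}$. For $s\ge\td$ we have $s\omega_s\le\sqrt{2Ks/p}$. Also $\Phi(T)\le T$ and $\min\{T,K/p\}\le\sqrt{KT/p}$. It therefore suffices to prove, for a constant $c>0$,
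\[
 \text{(a)}\quad s\omega_s\lesssim w+K/p\ \text{ for }s<\td,\qquad\qquad
 \text{(b)}\quad \omega_s\ge c\ \text{ for }s\le cw .
\]
The last column of Table~\ref{tab:rates} then restates the condition $w=o(T)$.

\paragraph{Unrestricted laws and nonincreasing hazards.}
Claim (a) is trivial. For (b), compare the constant hazard $1/\td$ with the hazard that equals $1/\td$ up to $\td/2$ and vanishes afterwards. The two laws agree up to age $\td/2$, and their rewards differ by $e^{-1/2}-e^{-1}$.

\paragraph{Mixtures of exponentials: upper bound.}
Let $n\ge1$, $s<\td$ and $n\LC_s(F,F')\le1$. The difference $h=S-S'$ extends analytically to $\Re z>0$ and continuously to the boundary, with $|h|\le2$. On $[0,s]$ we have $|h|\le n^{-1/2}$.

The map $z\mapsto\sqrt{z^2-s^2}$ sends the half-plane slit along $[0,s]$ onto the half-plane, and sends the slit to $[-is,is]$. The harmonic measure of the slit seen from $\td$ is therefore $\gamma=(2/\pi)\arcsin(s/\td)$, the exponent found in \cite{BG}. The maximum principle for the subharmonic function $\ln|h|$, which is bounded above, gives $|h(\td)|\le2^{1-\gamma}n^{-\gamma/2}$. Hence
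\[
 \omega(n,s)\le2\,n^{-s/(\pi\td)} .
\]
If $\nd\le16$ or $s\le\td/\sqrt{\nd}$, then $s\lesssim w$ and (a) holds. Otherwise $n_s\ge\sqrt{\nd}/2\ge(\nd)^{1/4}$, and
\[
 s\omega_s\le2s\exp\Bigl(-\frac{s\ln\nd}{4\pi\td}\Bigr)\lesssim\frac{\td}{\ln\nd}\lesssim w .
\]

\paragraph{Mixtures of exponentials: lower bound.}
Let $k=\lceil\ln(e+\nd)\rceil\ge2$ and $s\le\td/(48k)$. Rescale age so that follow-up ends at $1$ and the target is $x=\td/s\ge48k$.

Let $\lambda_0,\dots,\lambda_k$ be the extremal points of the Chebyshev polynomial $T_k$, mapped affinely to $[1/(16k),k/16]$. Let $l_i$ be their Lagrange polynomials. The signed measure $\sigma=\delta_0-\sum_il_i(0)\delta_{\lambda_i}$ annihilates polynomials of degree at most $k$. The signs of the $l_i(0)$ alternate, so
\[
 \sum_i|l_i(0)|=T_k\Bigl(\frac{k^2+1}{k^2-1}\Bigr)\le\Bigl(\frac{k+1}{k-1}\Bigr)^k\le9 .
\]
The positive and negative parts $\sigma_\pm$ therefore have a common mass $m_0\le5$. Take the mixing measures $G_\pm=\sigma_\pm/10+(1-m_0/10)\delta_1$.

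Under both mixtures, the density on $[0,1]$ and the survival probability at $1$ are at least $1/(2e)$. For $u\le1$ and $0\le\lambda\le k/16$, Taylor's theorem approximates $e^{-\lambda u}$ and $\lambda e^{-\lambda u}$ by polynomials in $\lambda$ of degree at most $k$. The error is at most $\max\{1,k/16\}(e/16)^k\le e^{-k}$. So the two densities, and the two survival probabilities at $1$, differ by at most $e^{-k}$. The divergence is thus at most $e^{1-2k}\le1/\nd\le1/n_s$. The rewards differ by
\[
 \frac1{10}\int e^{-\lambda x}\,\sigma(d\lambda)\ge\frac{1-9e^{-x/(16k)}}{10}\ge\frac1{20}.
\]
This proves (b).

\paragraph{Polynomial densities.}
Here constants depend on $m$. If $\nd\le1$, then $\td\le w\le K/p$, and both claims follow from \eqref{eq:floor}. Otherwise rescale the target to $1$ and put $x=s/\td<1$.

The densities are uniformly bounded on $[0,1]$, by equivalence of norms on polynomials of degree below $m$. Let $h$ be the difference of two of them. Equivalence of norms applied to $v\mapsto h(xv)$ gives $\LC_s\gtrsim\int_0^xh^2\gtrsim x^{2m-1}\sup_{[0,1]}h^2$. Thus $\omega_s\lesssim\min\{1,(w/s)^m\}$, which proves (a).

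For (b), take the densities $1/2$ and $1/2+v^{m-1}/4$ on $[0,1]$, with the remaining mass at $\infty$. Their rewards differ by $1/(4m)$, and $n_s\LC_s\le\nd x^{2m}\le1$ for $s\le w$. \qed

\section{Proof of Theorem~\ref{thm:robust}}

The case $T<K$ is trivial. Appendix~\ref{app:upper} uses only three properties of $\Phi$. It is nondecreasing, it is at least $\sqrt{Ku}\max_k\Delta_k$ at every $u\ge K$, and $\Phi(u_j)/u_j$ bounds the value of $\omega_{u_j}$ for the model used in epoch $j$. The function $\Phi'$ has all three. This proves the first claim.

For the second, let $j_0$ be the first epoch with $u_j\ge\td$. If $j_0=0$, the same argument applies to all laws. Otherwise $u_{j_0}<2\td$. Epoch $j$ lasts at most $4u_j$ rounds, so the epochs up to $j_0$ cost $O(\td)$.

For $j\ge j_0$ the estimators are valid for all laws, so \eqref{eq:W} and \eqref{eq:rec} hold. Clipping gives $Z_{j_0}\le\max\{\rho_{j_0},4\}$. Put $\beta_j=4^{1-(j-j_0)}$. Iterating \eqref{eq:rec} from $j_0$ proves Lemma~\ref{lem:recover} for all $x\ge1$ with $x\rho_j\ge\beta_j$.

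In epochs with $\beta_j\le\rho_j$, the proof of Lemma~\ref{lem:cost} is unchanged. In the other epochs, arms with $\Delta_k\le3\beta_j$ cost $O(u_j\beta_j)$ together, and these terms sum to $O(\td)$. For arms with $\Delta_k>3\beta_j$, the bounds \eqref{eq:review} and \eqref{eq:far} remain valid, since they use the tail of $Z_j$ only at thresholds of at least $\Delta_k/3$. By \eqref{eq:geom} these arms cost $O(\sqrt L\,\Phi'(T))$. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

\paragraph{Upper bound.}
The regret is at most $T$, so we may assume $pT\ge K$. Apply Lemma~\ref{lem:tour} with
\[
 v_j=\lceil\td\rceil,\qquad n_j=\lceil2\cdot4^j/p\rceil,\qquad J=\bigl\lfloor\log_2\sqrt{pT/K}\bigr\rfloor .
\]
The hypothesis holds because $\omega(n,v_j)\le n^{-1/2}$. Halving a number lowers its $\log^*$ by at most one, so $\ell(K,v_j/(Kn_j))\le\ell(K,\nd)+2j+2$. The waiting terms sum to $O(\td\ell(K,\nd))$. The remaining terms sum to $O(\sqrt{KT/p})$.

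\paragraph{Lower bound.}
Lemma~\ref{lem:lower} and Theorem~\ref{thm:rates} give $\cR^*(T)\gtrsim\min\{T,\sqrt{KT/p}+\td\}$. We may therefore assume $T>\td$ and $\ell(K,\nd)>12$. Put
\[
 d=\lfloor\td\rfloor,\qquad y=pd/K,\qquad r=\min\bigl\{\lfloor T/d\rfloor,\ \ell(K,\nd)-6\bigr\}.
\]
It suffices to show that $\cR^*(T)\ge rd/8$.

Let $D=1$, and let $C=\td$ with probability $p$ and $C=0$ otherwise. Each lifetime is either infinite or uniform on $(\td-1,\td)$. Under $\Prob_0$ all arms have reward $1/4$. Under $\Prob_k$ arm $k$ has reward $3/4$ instead. The likelihood ratio of one censored record of arm $k$ has second moment $1+4p/3\le4^p$ under $\Prob_0$.

Divide time into blocks of $d$ rounds. Choices within a block cannot depend on the lifetimes of patients enrolled in that block. Let $N_k^i$ be the number of pulls of arm $k$ in the first $i$ blocks. Define
\[
 x_0=0,\qquad x_i=iy\,4^{x_{i-1}+i+1},\qquad
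 E_{k,i}=\{pN_k^{i-1}\le x_{i-1},\ pN_k^i>x_i\}.
\]
The event $E_{k,i}$ depends on the lifetimes of arm $k$ only through its first $\lfloor x_{i-1}/p\rfloor$ censored records. The Cauchy--Schwarz inequality gives $\Prob_k(E_{k,i})\le2^{x_{i-1}}\sqrt{\Prob_0(E_{k,i})}$. Since $\sum_kN_k^i=id$, the average of $\Prob_0(E_{k,i})$ over $k$ is at most $iy/x_i$. Hence
\[
 \frac1K\sum_k\sum_{i\le r}\Prob_k(E_{k,i})\le\sum_{i\ge1}2^{-i-1}=\frac12 .
\]
For some $k$ we therefore have $\Prob_k(pN_k^r\le x_r)\ge1/2$.

It remains to bound $x_r$. Put $z_i=x_{i-1}+i+2+y$. Then $x_i\le8^{z_i}$ and $z_{i+1}\le16^{z_i}$, so $8z_{i+1}\le2^{8z_i}$. It follows that
\[
 \log^*(4^{z_r})\le r+\log^*(24+8y)\le r+4+\log^*y<\log^*K,
\]
where the last step uses $y\le\nd$ and the choice of $r$. Thus $4^{z_r}<K$, and $x_r/p\le(rd/K)4^{z_r-1}\le rd/2$. With probability at least $1/2$ under $\Prob_k$, at least $rd/2$ patients receive an arm with gap $1/2$. The expected regret is at least $rd/8$.

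\paragraph{Fixed delay.}
For rewards in $[0,1]$ that arrive after $d$ rounds, the sample mean of an $(n,y)$-batch satisfies \eqref{eq:noise} and \eqref{eq:err} with $\bar\mu=\mu$ and $\omega=n^{-1/2}$, by Hoeffding's inequality. The proof of Lemma~\ref{lem:tour} then applies with $\Db=1$, $n_j=4^j$ and $v_j=d$, and gives the upper bound. The block argument with $p=1$ applies unchanged to Bernoulli rewards with means $1/4$ and $3/4$. The same instances force regret of order $\min\{T,d\}$ before any feedback arrives. The remaining term $\min\{T,\sqrt{KT}\}$ is the classical lower bound \cite{ACFS}. \qed

\end{document}
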